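# A Short Proof of the Characterization of Causal Graphs with Small Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal graphs are $k$-Markov equivalent if no d-separation statement with at most $k$ conditioning variables distinguishes them. Kocaoglu showed that this holds exactly when their $k$-closure graphs are Markov equivalent. His proof goes through the equivalence theorem for maximal ancestral graphs and a case analysis of discriminating paths. We give a short proof from the definition of d-separation that uses neither. The main step is a shortest-walk argument: if every pair that can be separated in an acyclic mixed graph has one separating set that also works in a second graph, then every separation of the first graph holds in the second. The same proof gives a one-sided version of the theorem, for inclusion of independence models.

## 1 Introduction

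Conditional independence (CI) relations determine a causal directed acyclic graph (DAG) only up to Markov equivalence, which Verma and Pearl characterized by the skeleton and the unshielded colliders [12]. With few samples, only CI tests with small conditioning sets are dependable. It is therefore important to know which DAGs can be told apart by conditioning on at most $k$ variables.

Several works address this setting. Spirtes [10] showed that the FCI algorithm remains sound when it is stopped early. Wienöbst and Liśkiewicz [13] compute a single graph that represents all DAGs consistent with the low-order CI relations. Kocaoglu [2] associated to each DAG a mixed graph, its $k$-closure. His main theorem [2, Theorem 3.14] says that two DAGs agree on all conditioning sets of size at most $k$ if and only if their $k$-closures agree on conditioning sets of every size. Later work considers other collections of conditioning sets [5] and other classes of graphs [3].

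The proof in [2], which is the simplest earlier proof known to us, has three parts. The first uses six auxiliary lemmas to show that a DAG and its $k$-closure agree on small conditioning sets. The second is a case analysis showing that the skeleton and unshielded colliders of a $k$-closure determine the colliders on its discriminating paths. The third invokes the Spirtes–Richardson characterization of Markov equivalence for maximal ancestral graphs (MAGs) [11]. That characterization is a substantial theorem in its own right, as are its alternatives [1, 6, 15].

In this paper, we prove the theorem without importing any result. The first part becomes a single substitution that treats directed and bidirected edges alike. The second and third parts are replaced by a short argument about separating sets, which never compares the edge marks of the two graphs. The complete proof consists of the few lines under Theorem 3.6 and the four proofs in Appendix A, the longest of which only reproves standard facts about walks.

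## 2 Background

All graphs have the same finite node set $V$.

**Definition 2.1 (Mixed graph).** In a mixed graph, two distinct nodes $a,b$ are either non-adjacent or joined by exactly one of $a\to b$, $a\leftarrow b$, $a\leftrightarrow b$. There are no loops. The graph is *acyclic* if it has no directed cycle. A DAG is an acyclic mixed graph without bidirected edges. We write $An(X)$ for the set of nodes with a directed path to a node of $X$. Paths of length zero count, so $X\subseteq An(X)$.

**Definition 2.2 (Walk, collider).** A *walk* is a sequence of nodes in which consecutive nodes are adjacent. A *path* is a walk without repeated nodes. An inner occurrence of a node on a walk is a *collider* if the edges before and after it both have an arrowhead there, and a *non-collider* otherwise.

**Definition 2.3 (d-separation).** Let $a,b$ be distinct nodes outside $Z\subseteq V$. A path between them is *d-connecting given $Z$* if its colliders are in $An(Z)$ and its non-colliders are outside $Z$. If the graph $G$ has no such path, we call $Z$ a *separator* of $a,b$ and write $(a\perp b\mid Z)_G$.

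For mixed graphs this is also called m-separation. Separation of two sets of nodes means separation of every pair taken from them, so it suffices to consider pairs.

**Definition 2.4 (Markov equivalence).** Let $\mathcal I(G)$ be the set of triples $(a,b,Z)$ with $(a\perp b\mid Z)_G$, and let $\mathcal I_k(G)$ consist of those with $|Z|\le k$. Graphs $G,H$ are *Markov equivalent* if $\mathcal I(G)=\mathcal I(H)$, and *$k$-Markov equivalent* if $\mathcal I_k(G)=\mathcal I_k(H)$.

**Definition 2.5 (Open walk).** A walk is *$Z$-open* if its colliders are in $Z$ and its non-colliders are outside $Z$.

Whether a walk is $Z$-open depends only on which of its own nodes belong to $Z$. This is our reason for using walks. The following facts are standard (see, e.g., [4, 8]), and we prove them in Section A.1 for completeness.

**Lemma 2.6.** *Let $a,b$ be distinct nodes outside $Z$ in a mixed graph.*

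*(a) Every $Z$-open walk between $a,b$, and every path between them that is d-connecting given $Z$, lies in $An(Z\cup\{a,b\})$.*

*(b) The following are equivalent:*

1. *$Z$ is not a separator of $a,b$.*
2. *Some walk between $a,b$ has its colliders in $An(Z\cup\{a,b\})$ and its non-colliders outside $Z$.*
3. *Some walk between $a,b$ is $Z$-open.*

We use the equivalence of conditions 1 and 3 without further comment.

## 3 Markov Equivalence from Small Separating Sets

### 3.1 $k$-closure Graphs

Fix an integer $k\ge 0$. The next two definitions are from [2].

**Definition 3.1.** Two distinct nodes of a DAG $D$ are *$k$-covered* if they have no separator of size at most $k$ in $D$.

**Definition 3.2.** The *$k$-closure* $\mathcal C_k(D)$ is the mixed graph whose adjacent pairs are the $k$-covered pairs of $D$. The edge between such a pair is $a\to b$ if $a$ is an ancestor of $b$ in $D$, and $a\leftrightarrow b$ if neither node is an ancestor of the other.

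Every edge of $D$ is an edge of $\mathcal C_k(D)$, and every directed edge of $\mathcal C_k(D)$ comes from a directed path of $D$. Hence the two graphs have the same ancestor relation, and $\mathcal C_k(D)$ is acyclic.

**Lemma 3.3.** *For every DAG $D$, we have $\mathcal I_k(\mathcal C_k(D))=\mathcal I_k(D)$.*

*Proof Sketch.* Given a $Z$-open walk in the closure, replace each edge $u,v$ by a path of $D$ that is d-connecting given $(Z\cap An(\{u,v\}))\setminus\{u,v\}$. Such a path stays among the ancestors of $u$ and $v$, which forces it to have the arrowheads of the edge it replaces. The full proof is in Section A.2.

This statement is [2, Lemma 3.6], and the idea of replacing edges by paths is taken from there. The saving comes from first restricting the conditioning set to ancestors, a device familiar from the theory of inducing paths [8, 12].

### 3.2 Shared Separators

Lemma 3.3 says nothing about conditioning sets of size greater than $k$. We reach those sets by changing a small separator one node at a time.

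**Lemma 3.4.** *In an acyclic mixed graph, any two separators of $a,b$ are joined by a sequence of separators of $a,b$ in which each step adds or removes one node.*

*Proof Sketch.* Remove the non-ancestors of $\{a,b\}$, descendants first, and then add the missing ancestors. This leads from any separator to $An(\{a,b\})\setminus\{a,b\}$. The full proof is in Section A.3.

The next lemma is the main step.

**Lemma 3.5.** *Let $G$ be an acyclic mixed graph and $H$ any mixed graph. Suppose that every pair of nodes with a separator in $G$ has a set that separates it in both $G$ and $H$. Then $\mathcal I(G)\subseteq\mathcal I(H)$.*

*Proof Sketch.* Take a shortest open walk of $H$ that violates a separation of $G$. Move the conditioning set to the shared separator by Lemma 3.4. By minimality, the walk visits none of the nodes that are added or removed. So it is still open given the shared separator, which is impossible. The full proof is in Section A.4.

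The elementary facts behind these lemmas are known. The two moves in Lemma 3.4 are Sadeghi's ordered downward- and upward-stability [9, Proposition 12]. The step in Section A.4 that joins two walks is the usual proof of weak transitivity ([7]; [9, Proposition 2]).

Lemma 3.5 also has two close relatives. For two MAGs, its two-sided form is implicit in the theory of FCI, which stores one separator per missing edge and is justified through discriminating paths [11, 14]. If $G$ is a MAG and the shared separators are the particular sets $An(\{a,b\})\setminus\{a,b\}$, the lemma follows from the equivalence of pairwise and global Markov properties [4]. Those sets can be too large for our purpose. Our contribution is the shortest-walk argument, which handles arbitrary separators directly.

### 3.3 $k$-Markov Equivalence

The second sentence of the following theorem is [2, Theorem 3.14].

**Theorem 3.6.** *For all DAGs $D_1,D_2$ on $V$ and all $k\ge0$,*

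$$\mathcal I_k(D_1)\subseteq \mathcal I_k(D_2)\iff \mathcal I(\mathcal C_k(D_1))\subseteq \mathcal I(\mathcal C_k(D_2)).$$

*In particular, $k$-Markov equivalence of $D_1,D_2$ is the same as Markov equivalence of $\mathcal C_k(D_1),\mathcal C_k(D_2)$.*

*Proof.* Write $K_i=\mathcal C_k(D_i)$.

($\Leftarrow$) Restrict the inclusion to conditioning sets of size at most $k$ and apply Lemma 3.3.

($\Rightarrow$) Suppose $a,b$ have a separator in $K_1$. Then they are non-adjacent in $K_1$, so they have a separator $S$ in $D_1$ with $|S|\le k$. By hypothesis, $S$ also separates them in $D_2$. By Lemma 3.3, it separates them in both $K_1$ and $K_2$. Lemma 3.5 now gives $\mathcal I(K_1)\subseteq\mathcal I(K_2)$.

For the second sentence, apply the first to $(D_1,D_2)$ and to $(D_2,D_1)$. ∎

## 4 Discussion

The proof uses the bound $k$ only through the fact that a subset of an allowed conditioning set is allowed. Theorem 3.6 therefore holds for any nonempty family of conditioning sets that is closed under taking subsets, where a pair is covered if no member of the family separates it.

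On the way to the main theorem, [2] also shows that Markov equivalence of $k$-closures can be tested by comparing skeletons and unshielded colliders. Our proof does not pass through this test. Since it is useful for learning, Appendix B gives a short derivation. That derivation, like the one in [2], cites the Spirtes–Richardson theorem. Theorem 3.6 does not depend on it.

## 5 Conclusion

The characterization of $k$-Markov equivalence follows from two facts. Taking the $k$-closure preserves separations with small conditioning sets, and one shared separator per separable pair transfers all separations from one graph to another. Both have short proofs from the definition of d-separation.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2.6

(a) The claim is immediate for endpoints and colliders. At a non-collider, one of the two edges of the walk is directed away from it. Follow the walk in that direction. The edges keep pointing forward until a collider or an endpoint is reached, so the non-collider is an ancestor of that node.

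(b) **1 ⇒ 2.** A d-connecting path satisfies condition 2.

**2 ⇒ 3.** Choose a walk satisfying condition 2 with the fewest colliders outside $Z$. Suppose it has such a collider $c$, and let $P$ be a shortest directed path from $c$ to $Z\cup\{a,b\}$. Only the last node of $P$ can be in $Z$.

If $P$ ends in $Z$, insert at $c$ a detour along $P$ and back. If $P$ ends at $a$ or $b$, use $P$ in place of the part of the walk between $c$ and that endpoint. In both cases the collider at $c$ disappears, any new collider is in $Z$, and all new non-colliders are outside $Z$. This contradicts the choice of the walk, which is therefore $Z$-open.

**3 ⇒ 1.** Choose a shortest walk between $a,b$ with colliders in $An(Z)$ and non-colliders outside $Z$. Suppose a node $v$ occurs twice. Delete the segment between the two occurrences and merge them. Only the merged occurrence needs checking, and only if it is an inner one.

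If it is a non-collider, then so was one of the old occurrences, and $v\notin Z$. If it is a collider, then the old walk enters the first occurrence through an arrowhead, and the edge after the second occurrence does not point forward. Following the old walk from the first occurrence for as long as its edges point forward therefore ends at a collider, so $v\in An(Z)$. Either way the shorter walk qualifies, a contradiction. Hence the chosen walk is a d-connecting path. ∎

### A.2 Proof of Lemma 3.3

Let $K=\mathcal C_k(D)$ and $|Z|\le k$. Recall that $An(\cdot)$ is the same in $D$ and $K$. Every $Z$-open walk of $D$ is a $Z$-open walk of $K$. Conversely, let $w$ be a $Z$-open walk of $K$ between distinct nodes $a,b\notin Z$. We show that $Z$ does not separate $a,b$ in $D$.

For an edge of $w$ with endpoints $u,v$, put

$$U=An(\{u,v\}),\qquad Z'=(Z\cap U)\setminus\{u,v\}.$$

Since $u,v$ are $k$-covered and $|Z'|\le k$, some path $p$ between them in $D$ is d-connecting given $Z'$. By Lemma 2.6(a), $p$ lies in $An(Z'\cup\{u,v\})=U$. This has two consequences.

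(i) *The colliders of $p$ are in $An(Z)$ and its non-colliders are outside $Z$.* Indeed, $Z'\subseteq Z$, and the inner nodes of $p$ lie in $U\setminus\{u,v\}$, where $Z$ and $Z'$ coincide.

(ii) *If the edge has an arrowhead at $u$, then so does $p$, and likewise for $v$.* Indeed, suppose $p$ starts with $u\to x$. Then $x\in U$, and $x$ is not an ancestor of $u$ by acyclicity. So $x$, and hence $u$, is an ancestor of $v$. The edge of $K$ is then $u\to v$.

Replace every edge of $w$ by its path. We check that the resulting walk of $D$ satisfies condition 2 of Lemma 2.6(b). The inner nodes of the paths are handled by (i). At a junction of two paths, a node in $Z$ was a collider of $w$, and it remains a collider by (ii). A junction node outside $Z$ may have either status, since it lies in $An(Z\cup\{a,b\})$ by Lemma 2.6(a) applied to $w$. Thus $Z$ does not separate $a,b$ in $D$. ∎

### A.3 Proof of Lemma 3.4

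Let $A=An(\{a,b\})\setminus\{a,b\}$. We show that from any separator $Y\ne A$, one step leads to a separator whose symmetric difference with $A$ is smaller. Any two separators are then joined through $A$. All walks below are between $a$ and $b$.

**Suppose $Y\subsetneq A$.** Take $v\in A\setminus Y$. A $(Y\cup\{v\})$-open walk would satisfy condition 2 of Lemma 2.6(b) for the separator $Y$. Hence $Y\cup\{v\}$ is a separator.

**Suppose $Y\not\subseteq A$.** By acyclicity, some $v\in Y\setminus A$ is an ancestor of no other node of $Y\setminus A$. Since $v\notin An(\{a,b\})$, it is not an ancestor of any node of $A\cup\{a,b\}$ either. By Lemma 2.6(a), a $(Y\setminus\{v\})$-open walk would avoid $v$, and so would be $Y$-open. Hence $Y\setminus\{v\}$ is a separator. ∎

### A.4 Proof of Lemma 3.5

Suppose the inclusion fails. Then there are $a,b,Z$ with $(a\perp b\mid Z)_G$ and a $Z$-open walk $w$ between $a,b$ in $H$. Among all such quadruples $(a,b,Z,w)$, choose one in which $w$ is shortest.

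***Claim.*** *If $v\notin Y$ and both $Y$ and $Y\cup\{v\}$ separate $a,b$ in $G$, then $w$ is $Y$-open if and only if it is $(Y\cup\{v\})$-open.*

*Proof of Claim.* Assume $w$ is open for one of the two sets. It suffices to show that $w$ avoids $v$, so suppose it visits $v$. Note that $v\notin\{a,b\}$.

The part of $w$ from $a$ to the first occurrence of $v$ is shorter than $w$. It is $Y$-open, because $v$ is not among its inner nodes. By the minimality of $w$, the set $Y$ does not separate $a,v$ in $G$. The same argument from the other end shows that $Y$ does not separate $b,v$ in $G$.

Take $Y$-open walks of $G$ from $a$ to $v$ and from $b$ to $v$, each stopped at its first visit to $v$. Together they form a walk between $a,b$ on which $v$ occurs exactly once. This walk is $(Y\cup\{v\})$-open if $v$ is a collider on it, and $Y$-open otherwise. Both sets separate $a,b$ in $G$, so this is a contradiction. □

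By hypothesis, some set $S$ separates $a,b$ in both $G$ and $H$. Lemma 3.4 joins $Z$ to $S$ through separators of $a,b$ in $G$, one node at a time. By the Claim, $w$ stays open at every step. Thus $w$ is an $S$-open walk between $a,b$ in $H$, contradicting the choice of $S$. ∎

## B The Local Test for $k$-closure Graphs

This section is not used in the proof of Theorem 3.6.

A mixed graph is a *MAG* if every non-adjacent pair has a separator, and no edge has an arrowhead at a node that is an ancestor of its other endpoint. By Definition 3.2 and Lemma 3.3, every $k$-closure is a MAG. The *skeleton* of a graph is its set of adjacent pairs. A three-node path is *unshielded* if its endpoints are non-adjacent. A path $\langle a,q_1,\dots,q_r,y,c\rangle$ with $r\ge1$ is *discriminating for $y$* if $a,c$ are non-adjacent and each $q_i$ is a collider on it with $q_i\to c$.

**Theorem B.1** (Spirtes and Richardson [11]; see also [14]). *Two MAGs are Markov equivalent exactly when their skeletons agree, their unshielded colliders agree, and on each path that is discriminating for a node $y$ in both graphs, $y$ is a collider in both or in neither.*

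**Corollary B.2** ([2, Corollary 3.13]). *For $k$-closures, Markov equivalence holds exactly when the skeletons and the unshielded colliders agree.*

As in [2], we follow a connecting walk backwards until an unshielded collider appears. Choosing a shortest directed path then removes the case analysis.

*Proof.* Necessity is part of Theorem B.1. For sufficiency, let $K_1=\mathcal C_k(D_1)$ and $K_2=\mathcal C_k(D_2)$ have the same skeleton and unshielded colliders. Let $p=\langle a,q_1,\dots,q_r,y,c\rangle$ be discriminating for $y$ in both, with $y$ a collider on $p$ in $K_1$. By Theorem B.1 and symmetry, it suffices to show that $y$ is a collider on $p$ in $K_2$.

Choose $S$ with $|S|\le k$ that separates $a,c$ in $D_1$, and hence in $K_1$. Every $q_i$ is in $S$, since the first one outside $S$ would give the $S$-open path $\langle a,q_1,\dots,q_i,c\rangle$. As $p$ is not $S$-open in $K_1$, we get $y\notin S$. Let $R$ consist of $a$ and the other nodes outside $S$ that $S$ does not separate from $a$ in $D_1$. Then $c\notin R$. The part of $p$ from $a$ to $y$ is $S$-open, so $y\in R$ by Lemma 3.3.

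Suppose $x\in R$ is adjacent to $c$ in $K_1$, so that $x\neq a$. Take an $S$-open walk of $D_1$ from $a$ to $x$, with penultimate node $x'$. Appending $c$ cannot give an $S$-open walk of $K_1$. Hence $x'\to x$, and the edge between $x,c$ has an arrowhead at $x$. The node $x'$ is the start of the walk or a non-collider on it, so $x'\in R$.

Repeat this step, starting from $y$. By acyclicity we obtain a directed path

$$x_m\to\cdots\to x_1\to x_0=y,\qquad m\ge1,$$

in $K_1$ that avoids $c$, such that $x_m$ is non-adjacent to $c$ and each $x_i$ with $i<m$ is joined to $c$ by an edge with an arrowhead at $x_i$. Choose a shortest directed path of $K_1$ with these properties. For $0<i<m$, the nodes $x_{i+1},x_{i-1}$ are non-adjacent, since otherwise $x_{i+1}\to x_{i-1}$ and $x_i$ could be dropped.

Thus, in both graphs, $\langle x_m,x_{m-1},c\rangle$ is an unshielded collider and each $\langle x_{i+1},x_i,x_{i-1}\rangle$ is an unshielded non-collider. In $K_2$ this forces $x_{m-1}\to\cdots\to x_0=y$, one edge after another. Since $K_2$ is a MAG, $x_{m-1}$ is not an ancestor of $c$ there, and so neither is $y$. If $y$ were a non-collider on $p$ in $K_2$, we would have $y\to c$ or $y\to q_r\to c$. Hence $y$ is a collider on $p$ in $K_2$. ∎
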